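# Sharp growth conditions for the conditional independence test based on maximal nonlinear conditional correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang's test of conditional independence sums kernel estimates of the squared maximal conditional correlation over $m$ points, using about $p$ basis functions. Its Wishart approximation was established for $m$ and $p$ bounded by small powers of $\log n$. Here an approximation with an explicit drift is proved for $m$ and $p$ of polynomial size, under the null hypothesis and under local alternatives. For step function bases with $p\to\infty$, bandwidth $h$ and $N=nh^d$, it is shown that within a polynomial range of $p$ the test has the nominal asymptotic size under all smooth null distributions if and only if
$$\sqrt m\,\bigl(p^{5/3}N^{-1}+p^{2/3}h^2+p^{-4/3}Nh^4\bigr)\to0 .$$
The limiting local power is also obtained.

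## 1. Introduction

This paper is concerned with the calibration of a test for the conditional independence of $X$ and $Y$ given a continuous vector $Z\in\mathbb R^d$. The test is due to Huang [6]. At each of $m$ points $z_k$, the largest canonical correlation between about $p$ functions of $X$ and $q$ functions of $Y$ is estimated with kernel weights, and a weighted sum of the squared estimates is formed.

Theorem 3.2 in [6] approximates this sum by a sum of $m$ independent largest Wishart eigenvalues. Its growth condition implies that $m(p+q)^2=O((\log n)^{1/16})$. The normal limit in Corollary 1 of [6] also requires $m/p^{34/3}\to\infty$ when $p=q$. With so few points, the test effectively uses a vanishing fraction of the sample.

Cheng and Huang [2] extended the test to mixing data. Tracy–Widom limits for a single largest canonical correlation are available; see Johnstone [8] and Yang [12]. Such limits do not determine the behavior of a sum of many terms, because an error in the mean of each term is amplified by $\sqrt m$. Neykov, Balakrishnan and Wasserman [11] obtained minimax tests with polynomially many bins, using U-statistics in place of canonical correlations. For the statistic in [6], we know of no result that allows polynomial growth or gives necessary growth conditions.

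In this paper, the mean of each term is computed to second order, with a remainder that is polynomial in $p$ and $q$. This removes the logarithmic restriction and the requirement that $m$ dominate $p$. It also identifies the point at which the calibration fails.

For fixed dimensions, the effect of Mardia's skewness and kurtosis [10] on a largest root test was studied by Davis [3]. Edgeworth expansions for smooth functions hold without Cramér's condition; see Götze and Hipp [4]. Here the dimension grows, the summands may be lattice valued, and the largest eigenvalue is not smooth. We therefore add normal noise, expand by the method of Bergström [1], and remove the noise by Richardson extrapolation. The last step is controlled by the repulsion between singular values. The fluctuations are handled by a coupling theorem of Zhai [13].

The statistic is defined in Section 2 and the general results are stated in Section 3. The exact threshold is derived in Section 4. Section 5 contains some remarks, and the remaining proofs are in Section 6.

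## 2. The estimator and the test statistic

Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ is the operator norm. Positive constants $c,C$ do not depend on $n$ or $k$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$.

Let $(X_i,Y_i,Z_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y,Z)$, whose law may depend on $n$. The dimension $d$ is fixed, and $Z$ has density $f_Z$. Let $\mathcal F$ and $\mathcal G$ be linear spaces of functions of $X$ and of $Y$. They contain the constants and have dimensions $p+1\ge2$ and $q+1\ge2$, which are the $p_n$ and $q_n$ of [6].

For a fixed kernel $K$ and a bandwidth $h$, put
$$\kappa_j=\int K^j,\qquad N=nh^d,\qquad N_k=Nf_Z(z_k),\qquad D=pq .$$
Give the $i$th observation a weight proportional to $K_{ik}=K((Z_i-z_k)/h)$. Let $\hat\rho(z_k)$ be the largest weighted sample correlation between a member of $\mathcal F$ and a member of $\mathcal G$, and let it be $0$ if no such correlation is defined. The statistic of [6] is
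$$T=\sum_{k=1}^mT_k,\qquad T_k=\kappa_2^{-1}\hat\rho^2(z_k)\sum_{i=1}^nK_{ik}.$$

Let $G$ be a $p\times q$ matrix with i.i.d. $N(0,1)$ entries. Let $\mu$ and $\sigma^2$ be the mean and variance of $\lambda=\|G\|^2$. For $0<\alpha<1$, the test rejects conditional independence when
$$T^*=\frac{T-m\mu}{\sqrt m\,\sigma}>\Phi^{-1}(1-\alpha),\tag{2.1}$$
where $\Phi$ is the standard normal distribution function.

## 3. Asymptotic properties of the test

### 3.1. Conditions and the drift

The following conditions are used.

**(K)** $K$ is nonnegative and even, $\kappa_1=1$, and $K(t)\le Ce^{-c|t|^2}$. The *windows* $\{z:|z-z_k|<h\ell_n\}$ are disjoint, where $\ell_n=\log n$. If $K$ vanishes outside an open ball centered at $0$, then $\ell_n$ may instead be its radius.

**(R)** On each window, $c\le f_Z\le C$. The function $f_Z$ and the functions $z\mapsto E(\varphi(X,Y)|Z=z)$ with $|\varphi|\le1$ are twice differentiable there, with first and second derivatives bounded by $C$.

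**(B)** For each $k$, the spaces $\mathcal F$ and $\mathcal G$ have bases $(1,u_k)$ and $(1,v_k)$ that are orthonormal given $Z=z_k$, and $|u_k|^2,|v_k|^2\le L$ everywhere.

Note that $L\ge\max(p,q)$. Write $u=u_k(X)$ and $v=v_k(Y)$. Let $E_k$ denote expectation under the product of the conditional laws of $X$ and of $Y$ given $Z=z_k$. Let $\tau$ be the maximum over $k$ of the total variation distance between this product and the joint conditional law. Thus $\tau=0$ under conditional independence. Put
$$\varepsilon=N^{-1/2}+N^{1/2}(h^2+\tau).$$

**(G)** $L^3\varepsilon=O(n^{-c})$.

These conditions imply that $m$, $L$, $1/h$ and $1/\varepsilon$ are $O(n)$.

To describe the drift, let $\Psi(\theta)=E\|G+\theta\|^2$, and let $\Psi_j$ be the part of degree $j$ of its Taylor series at $0$. Write $\partial_\theta$ for the derivative in the direction $\theta$. Define
$$\omega=\frac{E\lambda^2-(p+q+1)\mu}{2pq(p+2)(q+2)},\qquad \chi_k=\frac1{72}E_k\,\partial^3_{uv^T}\partial^3_{u'v'^T}\Psi(0),$$
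where $(u',v')$ is an independent copy of $(u,v)$. Put $\beta_u=E_k|u|^4$ and $s_u=E_k|u|^2u$, and define $\beta_v,s_v$ similarly. By Bessel's inequality, $|s_u|^2\le\beta_u\le Lp$. Let
$$M_k=\mu\Bigl(1+\frac{\beta_u}p+\frac{\beta_v}q\Bigr),\qquad H_k=\omega\{q(q+2)\beta_u+p(p+2)\beta_v\},$$
$$a_k=\kappa_2(\mu+M_k+H_k)-\frac{\kappa_3}{\kappa_2}(M_k+2H_k)+\frac{\kappa_4}{\kappa_2^2}\,\omega\beta_u\beta_v+\frac{\kappa_3^2}{\kappa_2^3}\,\chi_k .\tag{3.1}$$

Smoothing and conditional dependence enter through the local averages
$$\langle\varphi\rangle_j=\frac{E[K^j((Z-z_k)/h)\,\varphi(X,Y)]}{\kappa_jh^df_Z(z_k)} .$$
Put $\Gamma_k=\langle uv^T\rangle_1$ and
$$e_k=\frac{\langle|u|^2|v|^2\rangle_2}{D}-\frac{\langle|u|^2\rangle_1}p-\frac{\langle|v|^2\rangle_1}q+\langle1\rangle_1 .$$
The drift at $z_k$ is
$$b_k=\frac{a_k}{N_k}+\mu e_k+\frac{\mu N_k}{\kappa_2D}|\Gamma_k|^2+\frac{4\omega\kappa_3}{\kappa_2^2}\,s_u^T\Gamma_ks_v .\tag{3.2}$$

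The following fact is proved in Section 6.1. Here $\Delta$ denotes the Laplacian.

**Fact 1.**

(i) *$\Psi$ is even, $\Psi_2(\theta)=\mu|\theta|^2/D$, and $\Delta\Psi_4=0$.*

(ii) *If $\theta$ has rank one, then $\Psi_4(\theta)=\omega|\theta|^4$ and $\nabla\Psi_4(\theta)=4\omega|\theta|^2\theta$.*

(iii) *$\mu\asymp\max(p,q)$, $|\omega|\le C\min(p,q)^{-2}$, and $|\chi_k|\le CL^2\min(p,q)^{-1/2}$.*

Since $K^j$ is even, Taylor's formula and (R) give $\langle\varphi\rangle_j=E_k\varphi+O(h^2+\tau)$ for $|\varphi|\le1$. Taking inner products with unit vectors extends this to vector valued $\varphi$. In particular,
$$|\langle\varphi\rangle_1-E_k\varphi|\le C\varepsilon N^{-1/2}\sup|\varphi|,\qquad|\langle\varphi\rangle_j-E_k\varphi|\le C\varepsilon^2\sup|\varphi|\quad(j\le4).\tag{3.3}$$
It follows that $a_k=O(L^4)$ and that each term of (3.2) is $O(L^4\varepsilon^2)$.

### 3.2. Approximation of the statistic and local power

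Let $T_k^\circ$ be the value of $T_k$ computed from the observations in the $k$th window alone. Let $\pi_k$ be the probability of that window.

**Lemma 1.** *Suppose that (K), (R), (B) and (G) hold, and let $\eta>0$. Condition on the $k$th window containing exactly $\nu$ observations, where*
$$|\nu/(n\pi_k)-1|\le N^{-1/2}\log n.\tag{3.4}$$
*Then the following hold uniformly in $k$ and $\nu$.*

(i) *$T_k-T_k^\circ$ is negligible outside an event of negligible probability.*

(ii) *$T_k^\circ$ can be coupled with $\lambda$ so that $\{E(T_k^\circ-\lambda)^2\}^{1/2}=O(n^\eta L^{5/2}\varepsilon)$.*

(iii) *$ET_k^\circ=\mu+b_k+O(n^\eta L^9\varepsilon^3)$.*

Lemma 1 is proved in Section 6.2. It leads to the main approximation, which is proved with its corollaries in Section 6.3.

**Theorem 3.1.** *Suppose that (K), (R), (B) and (G) hold. On an enlarged probability space there are independent copies $\lambda_1,\dots,\lambda_m$ of $\lambda$ such that, for every $\eta>0$,*
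$$T=\sum_{k=1}^m\lambda_k+\sum_{k=1}^mb_k+O_P\Bigl(n^\eta\bigl\{\sqrt m\,L^{5/2}\varepsilon+mL^9\varepsilon^3\bigr\}\Bigr).$$

The only restriction on $m$ is that the windows be disjoint. The regularity and growth conditions of Theorem 3.2 in [6] give (R), (B) and (G), with $m$ and $L$ bounded by powers of $\log n$. In that case, subject to (K), Theorem 3.1 gives $T-\sum\lambda_k=O_P(n^{-c})$. The error in [6] is $O_P(\exp(-0.5(\log n)^{1/9})(\log n)^{3/32})$.

For the normal limit, two known results are needed. When $p\asymp q$, the variable $p^{-1/3}\{\lambda-(\sqrt p+\sqrt q)^2\}$ has bounded moments of every order (Ledoux and Rider [9], Theorem 2 and the discussion after Corollary 3). It has a nondegenerate limit when $p\to\infty$ and $q/p$ converges (Johnstone [7], Theorem 1.1). Hence, for $p\asymp q$, bounded or not,
$$\sigma\asymp p^{1/3},\qquad E|\lambda-\mu|^3=O(\sigma^3),\qquad\mu=(\sqrt p+\sqrt q)^2+O(p^{1/3}).\tag{3.5}$$

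**Corollary 1.** *Suppose that the conditions of Theorem 3.1 hold, $p\asymp q$ and $m\to\infty$. Put $\bar b_n=\sum_kb_k/(\sqrt m\,\sigma)$. Then, for every $\eta>0$,*
$$T^*=\mathcal N_n+\bar b_n+O_P\bigl(n^\eta\sqrt m\,p^{-1/3}L^9\varepsilon^3\bigr),$$
*where $\mathcal N_n$ converges in distribution to $N(0,1)$.*

In Corollary 1, $m$ may diverge arbitrarily slowly compared with $p$. For the next result, let $\rho_1(z_k),\rho_2(z_k),\dots$ be the conditional canonical correlations, that is, the singular values of $E(uv^T|Z=z_k)$.

**Corollary 2.** *Suppose that the conditions of Corollary 1 hold, $L$ is bounded, $\sqrt m(N^{-1}+Nh^4)\to0$ and $\sqrt mN\tau^2=O(1)$. Then the probability of (2.1) is*
$$1-\Phi\Bigl(\Phi^{-1}(1-\alpha)-\frac{\mu}{\kappa_2D\sigma\sqrt m}\sum_{k=1}^mN_k\sum_j\rho_j^2(z_k)\Bigr)+o(1).$$

Thus the local power depends on all the canonical correlations, although only the largest is estimated. Squared correlations of order $1/(N\sqrt m)$ give nontrivial power. The power statement in [6] requires them to exceed $N^{-1/2}$, up to logarithmic factors.

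## 4. An example with an exact threshold

In this section the bases of Example 1 in [6] are used. Let $X,Y\in[0,1]$ and $Z\in[0,1]^d$. Let $\mathcal F$ and $\mathcal G$ consist of the step functions on $p+1$ and $q+1$ intervals of equal length.

Let $\mathcal P$ be the class of laws with density $f_Z(z)f_1(x|z)f_2(y|z)$. Here each factor is positive and continuous, and has continuous first and second $z$-derivatives, on its closed domain.

**Theorem 4.1.** *Suppose that (K) holds with windows inside $[0,1]^d$, that $m\to\infty$, and that either $p\asymp q\to\infty$ or $p=q=1$. Suppose also that*
$$p^7N^{-1/2}+p^{10}N^{1/2}h^2=O(n^{-c}).\tag{4.1}$$
*Then the probability of (2.1) tends to $\alpha$ under every law in $\mathcal P$ if and only if*
$$Q_n:=\sqrt m\,\Bigl(\frac{p^{5/3}}N+p^{2/3}h^2+\frac{Nh^4}{p^{4/3}}\Bigr)\to0.\tag{4.2}$$

*Proof.* Fix a law in $\mathcal P$. Let $P_j$ be the conditional probability of the $j$th interval given $Z=z_k$. On that interval $|u|^2=1/P_j-1$. Hence (B) holds with $L=O(p)$. Conditions (R) and (G) hold as well. By (4.1), Corollary 1 with small $\eta$ gives
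$$T^*=\mathcal N_n+\bar b_n+o_P(Q_n).\tag{4.3}$$

We first prove sufficiency. Fact 1 gives $a_k=O(p^2)$ and $|\omega||s_u||s_v|=O(1)$. The $z$-derivatives of $f_1(x|z)$ are bounded by $Cf_1(x|z_k)$. So $E(u|Z=z)$ and $E(|u|^2|Z=z)/p$ have bounded first and second derivatives; for the former, use Bessel's inequality. The same is true for $v$. By conditional independence and Taylor's formula, $|\Gamma_k|+|e_k|=O(h^2)$. The four terms of $b_k$ are therefore
$$O(p^2/N),\qquad O(ph^2),\qquad O(Nh^4/p),\qquad O(h^2).\tag{4.4}$$
Thus $\bar b_n=O(Q_n)$, and sufficiency follows from (4.3).

For necessity, suppose that the size tends to $\alpha$ under every law in $\mathcal P$ but (4.2) fails. Pass to a subsequence on which $Q_n\to Q\in(0,\infty]$ and $q/p$ converges. Then
$$\bar b_n=o(Q_n)\quad\text{for every law in }\mathcal P.\tag{4.5}$$
Otherwise $\bar b_n/Q_n$ has a nonzero limit along a further subsequence. By (4.3), $T^*$ then tends to $\pm\infty$, or to a normal law with variance one and nonzero mean. In either case the limiting size differs from $\alpha$.

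Apply (4.5) first with $X,Y,Z$ independent and $Z$ uniform. Then $\Gamma_k=0$, $e_k$ is negligible, and $a_k$ does not depend on $k$. We claim that $f_1$ and $f_2$ can be chosen so that $|a_k|\ge cp^2$ for large $n$.

If $p\to\infty$, then $\beta_u/p^2\to J_1=\int1/f_1$ and $\beta_v/q^2\to J_2=\int1/f_2$. These limits can take any values in $[1,\infty)$. By (3.5), $\omega\sim(\sqrt p+\sqrt q)^2(pq)^{-3/2}$, and by Fact 1, $\chi_k=o(p^2)$. So
$$a_k/p^2\to c_1J_1+c_2J_2+c_3J_1J_2,$$
where the $c_i$ do not depend on $f_1,f_2$ and $c_3>0$. This limit is nonzero for some $J_1,J_2$.

If $p=q=1$, then $\mu=1$ and $\omega=\chi_k=0$, so
$$a_k=\kappa_2+(\kappa_2-\kappa_3/\kappa_2)(1+\beta_u+\beta_v).$$
Here $\beta_u$ ranges over $[1,\infty)$ and $\kappa_2>0$, so the claim holds again.

By the claim and (4.5), the first term of $Q_n$ is $o(Q_n)$. Moreover, $\sqrt m\,p^{-1/3}h^2$ is at most the geometric mean of the first and third terms of $Q_n$. Hence, for every law in $\mathcal P$, the first and last terms in (4.4) contribute $o(Q_n)$ to $\bar b_n$.

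Now let $Z$ be uniform and take
$$f_1(x|z)=f_2(x|z)=1+\vartheta(z)(2x-1),\qquad\vartheta(z)=(1+z^{(1)})/4,$$
where $z^{(1)}$ is the first coordinate of $z$. Let $x_j$ be the value of $2x-1$ at the midpoint of the $j$th interval. Then $\sum x_j=0$ and $\sum x_j^2\ge cp$.

Both $E(u|Z=z)$ and $E(|u|^2|Z=z)/p$ are affine in $z^{(1)}$. Call their slopes $\dot u$ and $t_u$. With $\vartheta=\vartheta(z_k)$,
$$|\dot u|^2=\frac1{16(p+1)}\sum_j\frac{x_j^2}{1+\vartheta x_j}\ge c,$$
$$t_u=\frac1{4p}\sum_j\frac{x_j}{1+\vartheta x_j}=-\frac{\vartheta}{4p}\sum_j\frac{x_j^2}{1+\vartheta x_j}\le-c .$$
The same bounds hold for $v$. Up to negligible errors,
$$\Gamma_k=h^2\dot u\dot v^T\int (t^{(1)})^2K(t)\,dt,\qquad e_k=\frac{h^2t_ut_v}{\kappa_2}\int (t^{(1)})^2K^2(t)\,dt .$$
The two middle terms of (3.2) therefore sum to at least $c(ph^2+Nh^4/p)$. Thus $\bar b_n\ge cQ_n$ for large $n$, which contradicts (4.5). ∎

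For instance, let $d=1$ and let $K$ have compact support. With $h=n^{-1/2}$, the size is asymptotically correct for $m\asymp n^{1/2}$ and $p=q\asymp n^{1/30}$. With $h=n^{-3/4}$ and $p=q\to\infty$, $p\le n^{1/60}$, it is correct throughout $\mathcal P$ exactly when $mp^{10/3}=o(n^{1/2})$.

## 5. Concluding remarks

The logarithmic growth condition of [6] has been replaced by polynomial conditions, which are necessary and sufficient in the setting of Section 4. Some further comments follow.

1. A compactly supported kernel allows $m\asymp h^{-d}$, so that a fixed fraction of the sample is used. Take $p=q=1$, as in the simulations of [6]. Then (4.2) becomes $nh^{3d/2}\to\infty$ and $nh^{4+d/2}\to0$. These two requirements are compatible exactly when $d\le3$.

2. The spacing in (K) is stronger than the condition $|z_k-z_l|\ge h$ printed in [6], although the example in [6] satisfies it. Some strengthening is needed for independent limits. With a normal kernel, the normalized local covariances at two points a distance $h$ apart have limiting correlation $e^{-1/4}$.

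3. Evenness of $K$ enters Theorem 3.1 only through (3.3). If only $\int tK(t)\,dt=0$ is assumed, as in [6], the theorem holds with $h^{1/2}$ added to $\varepsilon$.

4. The powers of $L$ in (G) and in the remainder are not claimed to be optimal. Whether (4.2) is still the exact condition outside the range (4.1) is not settled here.

## 6. Proofs

For a symmetric matrix $R$, write $\Delta_R=\sum R_{ij}\partial_i\partial_j$. Two standard properties of a normal vector $V^*$ with covariance $\succeq\varsigma^2I$ are used repeatedly. Let $\bar g(\theta)=Eg(V^*+\theta)$. First, Bessel's inequality for Hermite polynomials gives
$$|\nabla^l\bar g(0)|\le\sqrt{l!}\,\varsigma^{-l}\{Eg(V^*)^2\}^{1/2}.\tag{6.1}$$
Second, by the heat equation, the derivative of $\bar g$ with respect to the covariance in the direction $R$ is $\frac12\Delta_R\bar g$.

### 6.1. Proof of Fact 1

The function $\Psi$ is invariant under multiplication by orthogonal matrices on either side. So it is even, and $\Psi_2$ is a multiple of $|\theta|^2$. Differentiating
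$$E\Psi(\theta+\sqrt s\,G)=(1+s)\Psi(\theta/\sqrt{1+s})$$
at $s=0$ gives $\Delta\Psi=2\Psi-\theta\cdot\nabla\Psi$. The terms of degrees $0$ and $2$ yield (i).

For unit vectors $a$ and $b$,
$$24\,\Psi_4(ab^T)=E\lambda\{(a^TGb)^4-6(a^TGb)^2+3\}.$$
The left side does not depend on $a,b$. Averaging over independent uniform $a,b$ turns the right side into
$$\frac{3E\lambda\{|G|^4+2\operatorname{tr}(GG^T)^2\}}{D(p+2)(q+2)}-\frac{6E\lambda|G|^2}D+3\mu .$$
Since $|G|$ and $G/|G|$ are independent, $E\lambda|G|^2=(D+2)\mu$ and $E\lambda|G|^4=(D+2)(D+4)\mu$. The vector field $GG^TG$ has divergence $(p+q+1)|G|^2$, and its inner product with $\nabla\lambda$ is $2\lambda^2$. Gaussian integration by parts thus gives
$$E\lambda\operatorname{tr}(GG^T)^2=2E\lambda^2+(p+q+1)(D+2)\mu .$$
Substitution shows that $\Psi_4(ab^T)=\omega$. The gradient at $ab^T$ is fixed by all orthogonal maps that fix $a$ and $b$, so it is a multiple of $ab^T$. Euler's identity completes (ii).

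The first two claims in (iii) follow from $\mu\ge\max(p,q)$ and the standard bound $E\lambda^2\le C\max(p,q)^2$. For the third, write $72\chi_k$ as the inner product of $\nabla^6\Psi(0)$ with $\mathcal T_u\otimes\mathcal T_v$, where $\mathcal T_u=E_k\,u^{\otimes3}\otimes u'^{\otimes3}$. By invariance, $\mathcal T_u$ and $\mathcal T_v$ may be replaced by their projections on the orthogonally invariant tensors.

The invariant tensors in $(\mathbb R^p)^{\otimes6}$ are spanned by the 15 pairing tensors ([5], Chapter 5). Each has squared norm $p^3$, and distinct ones have inner product at most $p^2$. The projection of $\mathcal T_u$ therefore has norm at most $Cp^{-3/2}$ times its largest absolute inner product with a pairing tensor. For large $p$ this follows from the Gram matrix, and for bounded $p$ from the equivalence of norms.

Those inner products are $E_k(u^Tu')^3$ and $|s_u|^2$, which are at most $Lp$ in absolute value. Finally, (6.1) applied to $\|\cdot\|^2-\mu$ and the Poincaré inequality give $|\nabla^6\Psi(0)|\le C\sigma\le C\sqrt\mu$. Hence $|\chi_k|\le C\sqrt\mu\,L^2/\sqrt D$. ∎

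### 6.2. Proof of Lemma 1

Given $\nu$, the observations in the window are i.i.d. Index them by $1,\dots,\nu$. Restricting the averages $\langle\cdot\rangle_j$ to the window changes them, and $b_k$, negligibly. This restriction is made below. Put
$$N'=\frac{N_k\nu}{n\pi_k},\qquad\gamma=\Bigl(\frac{\kappa_2}{N'}\Bigr)^{1/2},\qquad\zeta=\frac1{\gamma^2\nu},\qquad w_i=\frac{K_{ik}}{(\kappa_2N')^{1/2}} .$$
Then $\nu\ge cN$, $\gamma\asymp N^{-1/2}$, $\zeta\le C$, and
$$\nu E[w^j\varphi]=\gamma^{j-2}\kappa_j\kappa_2^{1-j}\langle\varphi\rangle_j .\tag{6.2}$$

Define
$$\Xi=\Bigl(uv^T,\ u,\ v,\ \frac{uu^T-I}{\sqrt L},\ \frac{vv^T-I}{\sqrt L},\ 1\Bigr),\qquad\mathbf e=(0,0,0,0,0,1),$$
$$V=\sum_{i=1}^\nu w_i\Xi_i-\gamma^{-1}\mathbf e=:(S,x,y,A,B,\phi).$$
These vectors lie in a Euclidean space of dimension $O(L^2)$, in which the blocks $A$ and $B$ are symmetric. Let $\|V\|$ be the largest operator norm of the six blocks. Put
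$$F=1+\gamma\phi,\qquad C_u=I+\frac{\gamma\sqrt L\,A}F-\frac{\gamma^2xx^T}{F^2},\qquad C_v=I+\frac{\gamma\sqrt L\,B}F-\frac{\gamma^2yy^T}{F^2}.$$
Here $C_u$ and $C_v$ are the weighted sample covariance matrices. When they are nonsingular,
$$T_k^\circ=\|W(V)\|^2,\qquad W(V)=F^{-1/2}C_u^{-1/2}(S-\gamma xy^T/F)\,C_v^{-1/2}.\tag{6.3}$$

We have $|\Xi|\le CL$ and $E_k\Xi=\mathbf e$. The first three blocks of $\Xi$ together have identity covariance under $E_k$. Since $E_k(u^TRu)^2\le L|R|^2$ for every matrix $R$, we also have $\|E_k\Xi\Xi^T\|\le C$.

Write $V=\bar V+\sum\xi_i$ with centered i.i.d. $\xi_i$, and let $\Sigma=\operatorname{Cov}V$. By (6.2),
$$\bar V=\gamma^{-1}(\langle\Xi\rangle_1-\mathbf e),\qquad\Sigma=\langle\Xi\Xi^T\rangle_2-\zeta\langle\Xi\rangle_1\langle\Xi\rangle_1^T .$$
With $\Sigma_0=E_k\Xi\Xi^T-\zeta\mathbf e\mathbf e^T$, it follows from (3.3) that
$$|\xi_i|+|\bar V|\le CL\varepsilon,\qquad|\Sigma-\Sigma_0|\le CL^2\varepsilon^2,\qquad\|\Sigma\|\le C,\qquad|\Sigma|\le CL.\tag{6.4}$$

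Let $\Lambda=\sqrt L\log n$. Apply Bernstein's inequality to the bilinear form of each block, over a net of at most $9^{2L}$ pairs of unit vectors. Since $L\varepsilon\Lambda\to0$, this gives
$$P(\|V\|>\Lambda)\le C\,9^{2L}e^{-cL\log^2n},$$
which is negligible. The same bound holds for centered normal vectors whose covariance has bounded operator norm.

*Proof of (i) and (ii).* Including the observations outside the window changes $V$ negligibly, by (K). On $\{\|V\|\le4\Lambda\}$ the map (6.3) has a polynomially bounded derivative. This proves (i). On the same set,
$$\|W(V)-S\|\le C\gamma\sqrt L\,\Lambda^2.\tag{6.5}$$

By Theorem 1.1 of Zhai [13], a sum of $\nu$ centered i.i.d. vectors in $\mathbb R^D$, each of norm at most $b$, is within quadratic Wasserstein distance $5\sqrt D\,b(1+\log\nu)$ of the normal law with the same covariance. By (6.4), $|ES|\le CL\varepsilon$ and
$$|(\operatorname{Cov}S)^{1/2}-I|\le|\operatorname{Cov}S-I|\le CL^2\varepsilon^2 .$$
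So there is a coupling with $(E|S-G|^2)^{1/2}\le CL^2\varepsilon\log n$. When $\|V\|\le\Lambda$ and $\|G\|\le\Lambda$,
$$|T_k^\circ-\lambda|\le C\Lambda\bigl(|S-G|+\gamma\sqrt L\,\Lambda^2\bigr).$$
The complementary event contributes negligibly, because $T_k^\circ\le Cn$. This proves (ii).

The proof of (iii) uses the following expansion, which is proved in Section 6.2.1. Its constants do not depend on the dimension.

**Lemma 2.** *Let $V=\bar V+\sum_{i=1}^\nu\xi_i$, where the $\xi_i$ are centered, i.i.d. and bounded in norm by $b$. Let $\Sigma=\operatorname{Cov}V$. Let $U$ be an independent centered normal vector with covariance $\Sigma'\succeq r^2I$, where $0<r\le1$. Suppose that $\Sigma+\Sigma'=\Sigma_*+R$ with $\Sigma_*\succeq cI$. Put $\delta_0=b(1+|\Sigma|)+\nu^{-1/2}$. Suppose that, for some $\delta\to0$ and a fixed integer $J\ge3$,*
$$\delta_0+|\bar V|+|R|^{1/2}=O(\delta),\qquad(\delta_0/r)^J=O(\delta^3).$$
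*Define*
$$\mathcal D_1=\partial_{\bar V}+\frac\nu6E\partial_\xi^3,\qquad\mathcal D_2=\frac12\Delta_R+\frac\nu{24}E\partial_\xi^4-\frac1{8\nu}\Delta_\Sigma^2+\frac12\mathcal D_1^2 .$$
*Then the coefficient tensors of $\mathcal D_j$ have norm $O(\delta^j)$. Moreover, if $g$ is bounded and measurable, $V^*\sim N(0,\Sigma_*)$ and $\bar g(\theta)=Eg(V^*+\theta)$, then*
$$Eg(V+U)=(1+\mathcal D_1+\mathcal D_2)\bar g(0)+O(\delta^3\sup|g|).$$

*Proof of (iii).* It suffices to obtain the error $O(n^{4\eta}L^9\varepsilon^3)$ for all small $\eta$. Put
$$r=n^\eta L^2\varepsilon,\qquad\delta=r\sqrt L,\qquad g(V)=\|W(V)\|^2\,1\{\|V\|\le4\Lambda\}.$$
For small $\eta$, (G) gives $r\Lambda\to0$. The difference $ET_k^\circ-Eg(V)$ is negligible.

Let $I_1$ and $I_2$ be the projections on the first three and the last three blocks. Let $U\sim N(0,r^2I_1+I_2)$ be independent of $V$. We will establish two claims.

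**(C1)** For $t=1,2,3$, we have $Eg(V+tU)=\mu+b_k+c_nt^2+O(n^{4\eta}L^9\varepsilon^3)$, where $c_n$ does not depend on $t$.

**(C2)** $E|g(V)-3g(V+U)+3g(V+2U)-g(V+3U)|=O(n^{4\eta}L^9\varepsilon^3)$.

Since $3\cdot1^2-3\cdot2^2+3^2=0$, these claims imply (iii).

For both claims, Lemma 2 is applied to $V+tU$ with
$$\Sigma_*=\Sigma_0+t^2I_2,\qquad R=\Sigma-\Sigma_0+t^2r^2I_1 .$$
By (6.4), $\delta_0=O(L^2\varepsilon)$ and $|R|=O(\delta^2)$. Also $\delta_0/r=O(n^{-\eta})$, so a suitable $J$ exists.

It remains to check that $\Sigma_*\succeq cI$. The last coordinate is uncorrelated with the others and has variance
$$1-\zeta+t^2=\operatorname{Var}\phi+t^2+o(1)\ge1/2.$$
For $\theta$ with last coordinate zero, $(\theta^T\Sigma_*\theta)^{1/2}$ is at least $|I_2\theta|$ and at least $|I_1\theta|-C|I_2\theta|$. It is therefore at least $c|\theta|$.

Since $E_k$ is a product expectation, the blocks $S$, $(x,A)$, $(y,B)$ and $\phi$ of $V^*$ are independent. Its blocks $S$, $x$ and $y$ are standard normal.

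*Proof of (C1).* For $0\le s\le1$, let $W_s(V)$ and $\Omega_s(V)$ be obtained from $W(V)$ and $F^{-1}C_u^{-1}\otimes C_v^{-1}$ by replacing $\gamma$ with $s\gamma$. Then
$$\Omega_s=I+s\Omega'+s^2\Omega''+\cdots,\qquad\Omega'=-\gamma(\phi I+\sqrt L\,A\otimes I+\sqrt L\,I\otimes B),$$
$$W_s=S+s(\tfrac12\Omega'S-\gamma xy^T)+\cdots .$$

By (6.1), removing the cutoff on the block $S$ changes $(1+\mathcal D_1+\mathcal D_2)\bar g(0)$ negligibly. Split that block of $V^*$ into two independent normal matrices with covariance $I/2$, and integrate out one of them. This replaces $V^*$ by a normal vector $\tilde V$, whose covariance is still $\succeq cI$. It replaces $\|W(V)\|^2$ by the value at $s=1$ of
$$g_s(V)=E\|W_s(V)+(\Omega_s(V)/2)^{1/2}G\|^2 .$$

Let $\|V\|\le4\Lambda$ and $1\le j\le3$. The $j$th $s$-derivatives of $W_s$ and $\Omega_s$ have operator norms $O(\Lambda(\gamma\sqrt L\Lambda)^j)$ and $O((\gamma\sqrt L\Lambda)^j)$. Their Euclidean norms are larger by factors of at most $\sqrt L$ and $L$, so both are $O(\delta^j)$. By (6.1) and the heat equation, $\partial_s^jg_s(V)=O(\Lambda^2\delta^j)$.

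Let $g^{(j)}$ be the coefficient of $s^j$ in $g_s$. On this set we thus have
$$g_1=g^{(0)}+g^{(1)}+g^{(2)}+O(\Lambda^2\delta^3),\qquad g^{(j)}=O(\Lambda^2\delta^j).$$
The $g^{(j)}$, and $g_1$ with its remaining cutoff, are polynomially bounded in $n$ and $|V|$. The complement of the set therefore contributes negligibly to their second moments at $\tilde V$.

Put $\psi_j(\theta)=Eg^{(j)}(\tilde V+\theta)$. Averaging over the block $S$ restores the covariance $\Omega_s$. The heat equation and the independence of the blocks then give
$$\psi_0(V)=\Psi(S),\qquad\psi_1(V)=\nabla\Psi(S)\cdot(\tfrac12\Omega'S-\gamma xy^T)+\tfrac12\Delta_{\Omega'}\Psi(S),$$
$$\psi_2(0)=E\Bigl[\frac\mu D\bigl(\operatorname{tr}\Omega''+\gamma^2|x|^2|y|^2\bigr)+\frac18\Delta_{\Omega'}^2\Psi_4\Bigr],$$
where the last expectation is taken at $V^*$. Note that $\psi_1(0)=0$ and $\mathcal D_1\psi_0(0)=0$. Applying (6.1) to $\tilde V$ bounds all terms of total order three or more in $\delta$. Lemma 2 therefore yields
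$$Eg(V+tU)=\mu+\psi_2(0)+\mathcal D_1\psi_1(0)+\mathcal D_2\psi_0(0)+O(\Lambda^2\delta^3).\tag{6.6}$$

To evaluate the three correction terms, restrict $\Psi_4$ to the matrices whose columns are multiples of $u$. Fact 1(ii) gives
$$\Delta_{uu^T\otimes I}\Psi_4(uv^T)=4\omega(q+2)|u|^4|v|^2,\qquad\Delta^2_{uu^T\otimes I}\Psi_4=8\omega q(q+2)|u|^4.\tag{6.7}$$
The corresponding identities hold for $v$.

Consider first $\psi_2(0)$. Expand the inverses in $\Omega_s$ and drop products of independent centered blocks. This gives
$$\frac{E\operatorname{tr}\Omega''}D=\gamma^2E\Bigl[\phi^2+\frac{L|A|^2+|x|^2}p+\frac{L|B|^2+|y|^2}q\Bigr].$$
The parameter $t$ enters $\psi_2(0)$ only through the second moments of $(A,B,\phi)$, so $\psi_2(0)$ is affine in $t^2$. Apart from the terms in $t^2$, $\phi$ has variance $1-\zeta$, and $\sqrt LA$ has the covariance of $uu^T-I$ under $E_k$. Using $E_k|uu^T-I|^2=\beta_u-p$, the identity $\Delta\Psi_4=0$ and (6.7), we obtain
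$$\psi_2(0)=\gamma^2(\mu+M_k+H_k-\zeta\mu)+c_n't^2.\tag{6.8}$$

For the other two terms, we simplify the coefficients of $\mathcal D_1$ and $\mathcal D_2$. Replace $\xi$ by
$$\xi^0=w\Xi-\gamma\zeta\mathbf e=\xi+\bar V/\nu .$$
Evaluate its third and fourth moments by (6.2), with $E_k$ in place of $\langle\cdot\rangle_j$. Replace $\Sigma$ by $\Sigma_0$ in $\Delta_\Sigma^2$. By (3.3), (6.4) and the bound $\nu E|\xi|^2\le CL^2$, the coefficient tensors change by $O(L^3\varepsilon^3)$. This is absorbed in the error of (6.6).

The linear part of $\psi_1$ is $(\mu/D)\operatorname{tr}\Omega'$. Its cubic part is
$$\frac\mu D(S\cdot\Omega'S-2\gamma x^TSy)+\frac12\Delta_{\Omega'}\Psi_4(S).$$
At $\xi^0$ we have $\Omega'=-\gamma w(uu^T\otimes I+I\otimes vv^T-I)+\gamma^2\zeta I$. By (6.7), the cubic part there equals
$$-\gamma w^3|u|^2|v|^2\Bigl[\frac\mu D(1+|u|^2+|v|^2)+2\omega\{(q+2)|u|^2+(p+2)|v|^2\}\Bigr]+\frac\mu D\gamma^2\zeta w^2|u|^2|v|^2 .$$
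Hence, within the error of (6.6),
$$\mathcal D_1\psi_1(0)=\mu\Bigl(1+\langle1\rangle_1-\frac{\langle|u|^2\rangle_1}p-\frac{\langle|v|^2\rangle_1}q\Bigr)-\frac{\gamma^2\kappa_3}{\kappa_2^2}(M_k+2H_k)+\gamma^2\zeta\mu.\tag{6.9}$$

Finally, the first block of $\bar V$ is $\Gamma_k/\gamma$, and $\Delta^2_{\Sigma_0}\psi_0(0)=\Delta^2\Psi_4=0$. The trace of the first diagonal block of $R$ is
$$\langle|u|^2|v|^2\rangle_2-D+t^2r^2D+O(L^2\varepsilon^4).$$
By Fact 1, and within the same error,
$$\begin{aligned}\mathcal D_2\psi_0(0)={}&\mu\Bigl(\frac{\langle|u|^2|v|^2\rangle_2}D-1+t^2r^2\Bigr)+\frac{\gamma^2\kappa_4}{\kappa_2^3}\omega\beta_u\beta_v\\&+\frac{\mu|\Gamma_k|^2}{D\gamma^2}+\frac{4\omega\kappa_3}{\kappa_2^2}s_u^T\Gamma_ks_v+\frac{\gamma^2\kappa_3^2}{\kappa_2^4}\chi_k .\end{aligned}\tag{6.10}$$
The second line is the contribution of $\frac12\mathcal D_1^2$.

When (6.8)–(6.10) are added, the terms in $\zeta$ cancel. What remains is a multiple of $t^2$ plus the expression (3.2) with $N'$ in place of $N_k$. By (3.4), changing $N'$ to $N_k$ costs $O(L^4\varepsilon^3\log n)$. Since $\Lambda^2\delta^3=O(n^{4\eta}L^9\varepsilon^3)$, (C1) follows.

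*Proof of (C2).* Outside an event of negligible probability,
$$\|V\|\le\Lambda,\qquad\|I_1U\|\le r\Lambda,\qquad\|I_2U\|\le\Lambda .$$
Assume these bounds. Since $\gamma\sqrt L\Lambda/r\to0$, the matrix $W(V+tU)$ is analytic in complex $t$ for $|t|\le1/r$. Its derivative has operator norm at most
$$C(r\Lambda+\gamma\sqrt L\Lambda^2)\le r_1:=C_0r\Lambda,$$
where $C_0\ge1$ is a constant.

Let $\mathfrak g$ be the minimum of $1$ and the gap between the two largest singular values of $W(V)$. Put $\mathfrak g=1$ if $\min(p,q)=1$, and also on the excluded event.

Consider the matrix $\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)$ with $W=W(V+tU)$. It is real symmetric at $t=0$, so its spectrum at $t$ lies within $r_1|t|$ of its spectrum at $0$. If $\min(p,q)\ge2$, its top eigenvalue therefore continues as a simple analytic eigenvalue on $|t|<\mathfrak g/(3r_1)$. Thus $\varphi(t)=\|W(V+tU)\|^2$ extends analytically from real $t$ to that disc, with
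$$|\varphi(t)-\varphi(0)|\le C\Lambda\mathfrak g .$$
If $\min(p,q)=1$, the same holds because $\varphi$ is the sum of the squared entries.

When $\mathfrak g\ge18r_1$, Cauchy's estimate gives $|\varphi'''|\le C\Lambda r_1^3/\mathfrak g^2$ on $[0,3]$. In all cases, $\varphi$ varies by at most $C\Lambda r_1$ on $[0,3]$. Therefore
$$|\varphi(0)-3\varphi(1)+3\varphi(2)-\varphi(3)|\le\frac{C\Lambda r_1^3}{(\mathfrak g+r_1)^2}.\tag{6.11}$$

We next show that
$$P(\mathfrak g\le\vartheta)\le CL\vartheta^2\qquad\text{for }\vartheta\ge r_1.\tag{6.12}$$
We may assume that $2\le p\le q$ and $\vartheta<1$. The singular values $s_1>\dots>s_p$ of $G$ have density proportional to
$$\prod_is_i^{q-p}e^{-s_i^2/2}\prod_{i<j}(s_i^2-s_j^2).$$
Given $s_2,\dots,s_p$, the density of $s_1-s_2$ at $t>0$ is a nondecreasing function times $te^{-s_2t-t^2/2}$. Put $t_0=1/(1+s_2)$. Comparing the integrals over $[0,\vartheta]$ and $[t_0/2,t_0]$ bounds the conditional probability of $s_1-s_2\le\vartheta$ by $C\vartheta^2/t_0^2$. The bound is trivial if $\vartheta>t_0/2$. Since $E(1+s_2)^2\le CL$,
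$$P(s_1-s_2\le\vartheta)\le CL\vartheta^2 .$$

By (6.5), $W(V)$ is within $Cr_1$ of the first block of $V+U$ in operator norm. If $\mathfrak g\le\vartheta$, that block therefore has gap at most $C\vartheta$. Apply Lemma 2 and (6.1) to the indicator of this event. Its probability is at most
$$C(L\vartheta^2+\delta\sqrt L\,\vartheta+\delta^3).$$
Since $\delta\le r_1\le\vartheta$, this proves (6.12).

Summing (6.12) over dyadic values of $\vartheta$ gives $E(\mathfrak g+r_1)^{-2}\le CL\log n$. The expectation of (6.11) is thus at most
$$C\Lambda r_1^3L\log n\le Cn^{3\eta}L^9\varepsilon^3\log^5n .$$
This proves (C2), and with it Lemma 1. ∎

#### 6.2.1. Proof of Lemma 2

Let $P_1$ be the law of $\xi_1$, and let $P_0$ be the centered normal law with the same covariance. Put $\Pi=P_1-P_0$ and $\beta=|\Sigma|/\nu$, so that $\beta\le b^2$. Products of measures denote convolutions, and $m_l(\cdot)$ denotes the $l$th moment tensor.

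For independent $\xi,\xi'$ with law $P_i$, we have $|m_l(P_i)|^2=E(\xi^T\xi')^l$ and $E(\xi^T\xi')^2=\beta^2$. For $l\ge2$, this gives $|m_l(P_1)|^2\le b^{2l-4}\beta^2$. Gaussian hypercontractivity for polynomials of degree two gives $|m_l(P_0)|^2\le(l-1)^l\beta^l$. Hence
$$m_l(\Pi)=0\quad(l\le2),\qquad|m_l(\Pi)|\le2l^{l/2}b^{l-2}\beta\quad(l\ge3).$$
In particular, $\nu|m_3(\Pi)|=O(\delta_0)$ and $\nu|m_4(\Pi)|=O(\delta_0^2)$. This proves the assertion about the coefficient tensors.

By the multinomial formula, $m_l(\Pi^j)=0$ for $l<3j$, and otherwise
$$|m_l(\Pi^j)|\le2^jj^ll^{l/2}b^{l-2j}\beta^j .$$

Assume that $\sup|g|\le1$. Let $\tilde g$ be the average of the translates of $g$ under a probability law that has $N(0,\varsigma^2I)$ as a convolution factor, where $b/\varsigma\to0$. By (6.1), $|\nabla^l\tilde g|\le\sqrt{l!}\,\varsigma^{-l}$. The Taylor series of $\tilde g$ at $0$, evaluated at $\theta$, is dominated by $C\exp(|\theta|^2/\varsigma^2)$. It can therefore be integrated term by term:
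$$\int\tilde g\,d\Pi^j=\sum_{l\ge3j}\frac{m_l(\Pi^j)\cdot\nabla^l\tilde g(0)}{l!}.$$
Since $l^l\le e^ll!$, for $j\le J$ and fixed $l_0\ge3j$ the terms with $l\ge l_0$ sum in absolute value to at most
$$C\beta^jb^{l_0-2j}\varsigma^{-l_0}.\tag{6.13}$$

Expand $(P_0+\Pi)^\nu$, and group the terms having at least $J$ factors $\Pi$ by the position of the $J$th one. This gives Bergström's identity
$$P_1^\nu=\sum_{j<J}\binom\nu j\Pi^jP_0^{\nu-j}+\sum_{i=0}^{\nu-J}\binom{i+J-1}{J-1}\Pi^JP_0^iP_1^{\nu-J-i}.$$
Convolve it with the law of $\bar V+U$ and integrate $g$.

In the second sum, the normal factor has covariance $\Sigma'+i\Sigma/\nu\succeq c(r^2+i/\nu)I$. Note that $b/r\to0$ and that $1/\nu\le r^2$ eventually. By (6.13), this sum contributes at most
$$C\sum_i(i+1)^{J-1}\Bigl(\frac{\delta_0}\nu\Bigr)^J\Bigl(r^2+\frac i\nu\Bigr)^{-3J/2}\le\frac{C\delta_0^J}\nu\sum_i\Bigl(r^2+\frac i\nu\Bigr)^{-J/2-1}\le C\Bigl(\frac{\delta_0}r\Bigr)^J,$$
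which is $O(\delta^3)$.

In the first sum we may take $\varsigma\ge c$. By (6.13), the terms with $j\ge3$ are $O(\delta^3)$. So are the moments of order $l\ge5$ for $j=1$, and those of order $l\ge7$ for $j=2$. In the remaining terms, replace $P_0^{\nu-j}$ by $P_0^\nu$ and $\binom\nu2$ by $\nu^2/2$. This costs $O(\delta^3)$, by the heat equation and the bound $\beta+1/\nu=O(\delta^2)$.

We have obtained
$$Eg(V+U)=\Bigl\{1+\frac\nu6E\partial_\xi^3+\frac\nu{24}E\partial_\xi^4-\frac1{8\nu}\Delta_\Sigma^2+\frac12\Bigl(\frac\nu6E\partial_\xi^3\Bigr)^2\Bigr\}\bar g_1(0)+O(\delta^3),$$
where $\bar g_s(\theta)$ is the mean of $g$ under $N(\theta+s\bar V,\Sigma_*+s^2R)$.

By the heat equation, $\partial_s\bar g_s=(\partial_{\bar V}+s\Delta_R)\bar g_s$. By (6.1), the $j$th $s$-derivative of each fixed derivative tensor of $\bar g_s$ therefore has norm $O(\delta^j)$. Taylor's formula in $s$ now replaces $\bar g_1$ by
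$$\bigl(1+\partial_{\bar V}+\tfrac12\partial_{\bar V}^2+\tfrac12\Delta_R\bigr)\bar g,$$
with error $O(\delta^3)$. Collecting the terms of order at most two in $\delta$ proves the lemma. ∎

### 6.3. Proofs of Theorem 3.1 and Corollaries 1 and 2

Since $n\pi_k\ge cN$, Bernstein's inequality shows that all the window counts satisfy (3.4) outside an event of negligible probability. By Lemma 1(i), $T$ may be replaced by $\sum T_k^\circ$.

Given the counts, the samples in the different windows are independent. Construct the couplings of Lemma 1(ii) independently across windows; they do not depend on $\eta$. If a count violates (3.4), draw the corresponding $\lambda_k$ independently of everything else. The conditional law of $(\lambda_1,\dots,\lambda_m)$ is always the same product law, so the $\lambda_k$ are i.i.d. unconditionally.

Given counts satisfying (3.4), the sum $\sum_k(T_k^\circ-\lambda_k-b_k)$ has mean $O(mn^\eta L^9\varepsilon^3)$ by Lemma 1(iii). Its standard deviation is $O(\sqrt m\,n^\eta L^{5/2}\varepsilon)$ by Lemma 1(ii). Chebyshev's inequality proves Theorem 3.1.

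By (3.5) and Lyapounov's theorem, $\sum_k(\lambda_k-\mu)/(\sqrt m\,\sigma)$ is asymptotically standard normal. By (G), $n^\eta L^{5/2}\varepsilon\to0$ for small $\eta$. Corollary 1 follows.

Under the conditions of Corollary 2, $\sqrt m\,\varepsilon^2=O(1)$, so the remainder in Corollary 1 is $o_P(1)$. Also
$$\sqrt m(h^2+\tau)=\Bigl\{\frac{\sqrt m}N\cdot\sqrt mN(h^2+\tau)^2\Bigr\}^{1/2}\to0 .$$
Thus the first, second and fourth terms of (3.2) contribute $o(1)$ to $\bar b_n$. For the third term, $\Gamma_k=E(uv^T|Z=z_k)+O(h^2)$ and $|E(uv^T|Z=z_k)|=O(\tau)$. Hence
$$|\Gamma_k|^2=\sum_j\rho_j^2(z_k)+O(\tau h^2+h^4).$$
Since $\sqrt mN(\tau h^2+h^4)\to0$, Corollary 2 follows. ∎
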